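# A Geometric Phase Sets the Damping Threshold of Gaussian Process Computed-Torque Control on Periodic References

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computed-torque control with a Gaussian Process (GP) adds a learned correction to a nominal robot model. In the control law of Beckers, Umlauft and Hirche, the nominal Coriolis term receives the measured velocity while the GP receives the desired one. We ask whether training can make this controller forget a wrong nominal model. For rigid revolute manipulators, Lagrangian nominal models and periodic references, the answer depends on the loop integral $\Phi=\frac12\oint\operatorname{Tr}(H^{-1}d\hat H)$ of the true and nominal inertia matrices.

If $\Phi$ exceeds the damping $\int\operatorname{Tr}(H^{-1}K_d)\,dt$ of one period, the long-run average tracking error has a positive lower bound, almost surely and from almost every initial state. The bound is independent of the offline training data and of the position gain. If $\Phi$ is below that damping, a scheduled position gain makes the exactly trained controller locally exponentially stable.

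For planar arms and models with mass centers on the links, $\Phi$ vanishes on all loops exactly when the nominal Coriolis matrix is a multiple of the true one. This is automatic for two links. For three or more, any error in the payload mass alone violates it. Under exact training, evaluating the GP halfway between the desired and measured velocity removes the threshold.

## 1. Introduction

Model-based robot control aims at accurate tracking with small feedback gains. With an exact model, the augmented PD controller is globally asymptotically stable for all positive definite gains (Paden and Panja, 1988). When the model is inexact, its residual can be learned, and one would expect sufficient data to restore this freedom in the gains.

Beckers, Umlauft and Hirche (2017) learn the residual with a GP. Their GP is trained on measured accelerations, velocities and positions. In operation it is evaluated at the desired acceleration, the desired velocity and the measured position. Their analysis requires the derivative gain to exceed a bound $\beta$ on the error of the *nominal* model, and it keeps this requirement in the limit of infinite data. This raises a question: does a perfectly trained controller really need damping to cover a model error that it has already learned, and if so, how much?

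Related results give sufficient conditions. Wen and Bayard (1988) bound the gains needed when the Coriolis term is computed from desired velocities. Beckers, Kulić and Hirche (2019) avoid the bound $\beta$ by giving the GP the measured acceleration and velocity. Evangelisti, Della Santina and Hirche (2024) learn the Coriolis matrix itself with a Lagrangian GP. For linear systems with an unknown input nonlinearity, Lederer, Umlauft and Hirche (2023) obtain tracking errors that vanish as the data become dense. None of these works gives a necessary gain, or a lower bound on the error that holds for every data set.

We determine the exact threshold for periodic references. The wrong model survives training as a geometric phase, which depends on the path of the reference and its orientation, but not on its speed. Above the threshold, neither data nor stiffness gives accurate tracking (Theorem 1). Below it, an accurately trained controller tracks locally with a suitable scheduled stiffness (Theorem 2). We also classify the planar models that have no phase (Theorem 3) and identify the GP input that removes it under exact training (Theorem 4).

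Two classical ideas are used. Geometric amplification in slowly varying linear systems goes back to Garrison and Wright (1988), Berry (1990) and Bliokh (1999). A negative trace is the known criterion for stabilizing linear systems by vibration, noise or rotation (Meerkov, 1980; Arnold, Crauel and Wihstutz, 1983; Crauel, Damm and Ilchmann, 2007). To our knowledge, the phase of the model error, the nonlinear error bound and the classification are new.

Section 2 fixes the setting, Section 3 contains the results and proofs, and Section 4 evaluates a three-link example in closed form.

## 2. Background

### 2.1 Gaussian Process Regression

Each of the $n$ joint torques is modeled by a GP that is trained offline. We write $\mu$ for the vector of posterior means and $\Sigma$ for the diagonal matrix of posterior standard deviations. Consider a squared exponential kernel with positive signal and noise variances. For every finite data set, $\mu$ and $\Sigma$ are then smooth and bounded, and $\Sigma$ is invertible. No other property of the regression is needed.

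*Notation.* The Euclidean norm and its operator norm are $\|\cdot\|$. The derivative of $H(q)$ in the direction $v$ is $\partial_vH$. Smooth means $C^\infty$, and $c$ denotes constants that may change between lines.

### 2.2 Manipulator and Control Law

A rigid manipulator with $n$ revolute joints obeys
$$H(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau .$$
The inertia matrix $H$ is smooth, symmetric, positive definite and $2\pi$-periodic in each joint angle. The vector $g$ is smooth and bounded. The matrix $C(q,v)$ is formed from the Christoffel symbols of $H$. It is linear in $v$ and satisfies
$$C(q,v)v'=C(q,v')v,\qquad C(q,v)+C(q,v)^\top=\partial_vH(q).\tag{1}$$
The nominal model $\hat H,\hat C,\hat g$ is *Lagrangian*, meaning that it has the same properties. With $\tilde H=\hat H-H$, and likewise for $\tilde C$ and $\tilde g$, the residual to be learned is
$$\tilde\tau(a,v,q)=-\tilde H(q)a-\tilde C(q,v)v-\tilde g(q).$$

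Let $e=q-q_d$ and $q_c=(\ddot q_d,\dot q_d,q)$. The control law of Beckers et al. (2017) is
$$\tau=\hat H(q)\ddot q_d+\hat C(q,\dot q)\dot q_d+\hat g(q)+\mu(q_c)+\Sigma(q_c)\dot w-K_d\dot e-K_pe,\tag{2}$$
where $w$ is a standard Brownian motion. Setting $\Sigma=0$ gives the *mean controller*. By (1), its error satisfies
$$H(q)\ddot e+\big(C(q,\dot q)-\tilde C(q,\dot q_d)+K_d\big)\dot e+K_pe=\mu(q_c)-\tilde\tau(q_c).\tag{3}$$
We call the mean controller *exactly trained* if $\mu=\tilde\tau$. This is the idealization by which Beckers et al. represent infinite data. The term $\tilde C(q,\dot q_d)\dot e$ remains in (3) even then.

### 2.3 Stability Tools

Consider an Itô equation $d\xi=b\,dt+\sum_iX_i\,dw_i$ with coefficients smooth in $(t,\xi)$. Let $\mathcal L$ be its generator, including $\partial_t$.

- **F1** (Khasminskii, 2012, Thm. 3.5). If a smooth, positive, radially unbounded $V(\xi)$ satisfies $\mathcal LV\le cV$, then solutions exist for all time.
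- **F2** (Kunita, 1990, Sec. 4.6). If the coefficients and all their $\xi$-derivatives are bounded, the solutions almost surely form a flow of diffeomorphisms. Its Jacobian solves the linearized equation.
- **F3** (Hörmander, 1967). If smooth vector fields $X_0,X_1,\dots$ and their Lie brackets span every tangent space and $a$ is smooth, then every distribution annihilated by $\frac12\sum_{i\ge1}X_i^2+X_0+a$ is a smooth function.

For an equilibrium of a smooth $T$-periodic ordinary differential equation, let $e^{\Lambda T}$ be the spectral radius of the monodromy matrix of its linearization.

- **F4.** If $\Lambda>0$, the equilibrium is unstable. If $\Lambda<0$, it is locally exponentially stable. In that case, a perturbation of sufficiently small size $\eta$ leaves all solutions from a fixed neighborhood ultimately bounded by $c\eta$ (Khalil, 2002, Thm. 4.13 and Lemma 9.2).

## 3. The Damping Threshold

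### 3.1 Conditions

We assume the following throughout.

- **A1.** The reference $q_d:\mathbb R\to\mathbb R^n$ is smooth and $T$-periodic.
- **A2.** The gain $K_d$ is constant, symmetric and positive definite. The gain $K_p(t)$ is any smooth $T$-periodic matrix.
- **A3.** The terms $\mu(q_c)$ and $\Sigma(q_c)$ are smooth bounded functions of $(t,q)$.

Condition A3 covers the stochastic, the mean and the exactly trained controller.

**Definition 1.** The *phase form*, the *phase* and the *excess* are
$$\omega=\tfrac12\operatorname{Tr}(H^{-1}d\hat H),\qquad \Phi=\oint_{q_d}\omega,\qquad \kappa=\frac1T\Big(\Phi-\int_0^T\operatorname{Tr}\big(H(q_d)^{-1}K_d\big)\,dt\Big).$$

By (1), $\omega(v)=\operatorname{Tr}(H^{-1}\hat C(q,v))$. For a correct model, $\omega=\frac12d\log\det H$ is exact. Hence, along the reference,
$$\int_0^T\operatorname{Tr}(H^{-1}C)\,dt=0,\qquad \int_0^T\operatorname{Tr}(H^{-1}\tilde C)\,dt=\Phi.\tag{4}$$

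Beckers et al. (2017) assume that $\|\tilde H\ddot q_d+\tilde C(q,\dot q)\dot q_d+\tilde g\|\le c+\beta\|\dot q\|$ for all $q,\dot q$, and that $\sigma_{\min}(K_d)>\beta$. The first assumption forces $\|\tilde C(q,\dot q_d)\|\le\beta$. By (4), their conditions therefore imply $\kappa<0$.

### 3.2 Error Floor

Define
$$\Delta(t,q)=\operatorname{Tr}\Big(H(q)^{-1}\big(\hat C(q,\dot q_d(t))-K_d\big)\Big),$$
and let $L>0$ be a Lipschitz constant of $\Delta$ in $q$. The time average of $\Delta(t,q_d(t))$ is $\kappa$.

**Theorem 1.** *There is a constant $\delta_H>0$, depending only on $H$, with the following property. If A1–A3 hold and $\kappa>0$, then for almost every initial state the closed loop with control law (2) satisfies*
$$\liminf_{t\to\infty}\frac1t\int_0^t\|e(s)\|\,ds\ \ge\ \min\{\kappa/L,\ \delta_H\}\quad\text{almost surely}.\tag{5}$$
*If $\Sigma$ is everywhere invertible, (5) holds for every initial state.*

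The right-hand side does not involve $\mu$, $\Sigma$ or $K_p$. The proof shows that phase volume expands near the reference, and that the expansion cannot be absorbed by the velocity alone.

**Proof.** Use the momentum $p=H(q)\dot q$, the state $\xi=(q,p)$ and the kinetic energy $E=\frac12p^\top H^{-1}p$. By (1), the closed loop is
$$dq=\partial_pE\,dt,\qquad dp=\big(-\partial_qE+NH^{-1}p+F\big)\,dt+\Sigma\,dw,\tag{6}$$
where
$$N=\hat C(q,\dot q_d)-K_d,\qquad F=\hat H\ddot q_d+\tilde g+\mu+K_d\dot q_d-K_pe .$$
The terms $N,F,\Sigma$ depend only on $(t,q)$, so the drift $b$ of (6) has divergence $\Delta$. Both $N$ and $\Sigma$ are bounded, and $F$ grows at most linearly. Thus F1 applies with $V=1+E+\|q\|^2$.

*Step 1: volume.* Let $J_t=\exp\int_0^t\Delta(s,q(s))\,ds$. We claim that every compact $\mathcal K\subset\mathbb R^{2n}$ satisfies
$$\int_{\mathbb R^{2n}}\mathbb E_{\xi_0}\big[J_t\,\mathbf 1_{\mathcal K}(\xi_t)\big]\,d\xi_0\le\operatorname{vol}\mathcal K.\tag{7}$$
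Multiply $b$ by a smooth cutoff in $\xi$, and $\Sigma$ by a smooth cutoff in $q$ alone, leaving both unchanged on $\|\xi\|\le R$. By F2, the modified equation has a flow of diffeomorphisms $\phi_t$.

The Jacobian $Z_i$ of the $i$-th noise field has only a lower left block. Therefore $\operatorname{Tr}Z_i=0$ and $Z_i^2=0$. With $b_R$ the modified drift, Itô's formula gives
$$d\log\det\partial\phi_t=\operatorname{div}b_R\,dt+\sum_i\operatorname{Tr}Z_i\,dw_i-\tfrac12\sum_i\operatorname{Tr}Z_i^2\,dt=\operatorname{div}b_R\,dt .$$
A change of variables gives $\int\mathbf 1_{\mathcal K}(\phi_t(\xi_0))\det\partial\phi_t\,d\xi_0=\operatorname{vol}\mathcal K$. On paths that stay in $\|\xi\|<R$ up to time $t$, we have $\phi_t=\xi_t$ and $\det\partial\phi_t=J_t$. Restrict to these paths, take expectations and let $R\to\infty$. Monotone convergence yields (7).

*Step 2: large velocities.* Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. The map $\psi(e)=\chi(e)e$ satisfies $\|\psi(e)\|\le\|e\|$ and $\|\psi'(e)-I\|\le c\|e\|$. Consider the bounded function
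$$Y=\frac{\psi(e)^\top p}{1+2E}.$$
The Hamiltonian part of (6) conserves $E$. Its contribution to $\mathcal LY$ is
$$\frac{p^\top\psi'(e)H^{-1}p-\psi(e)^\top\partial_qE}{1+2E}\ \ge\ \frac{2E}{1+2E}-L_H\|e\|,$$
where $L_H\ge1$ depends only on $H$.

On $\|e\|\le2$ we have
$$\partial_tY=O\big((1+E)^{-1/2}\big),\quad \partial_pY=O\big((1+E)^{-1}\big),\quad \partial_p^2Y=O\big((1+E)^{-3/2}\big),$$
and $NH^{-1}p+F=O((1+E)^{1/2})$. Hence $\mathcal LY\ge1-L_H\|e\|-c(1+E)^{-1/2}$ there. On $\|e\|>2$ we have $\mathcal LY=0\ge1-L_H\|e\|$. Consequently there is a compact set $\mathcal K$ such that, everywhere,
$$\mathcal LY\ge\tfrac12-L_H\|e\|-c\,\mathbf 1_{\mathcal K}.\tag{8}$$
Here $c$ and $\mathcal K$ may depend on the controller, but $L_H$ does not.

The martingale part $M$ of $Y(t,\xi_t)$ has quadratic variation at most $ct$. Thus $\sup_{s\le t}|M_s|=o(t)$ almost surely.

*Step 3: combination.* By (7) and Tonelli's theorem, for almost every $\xi_0$,
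$$\int_0^\infty(1+t)^{-2}J_t\,\mathbf 1_{\mathcal K}(\xi_t)\,dt<\infty\quad\text{almost surely}.$$
The times at which both $J_t>(1+t)^2$ and $\xi_t\in\mathcal K$ therefore form a set of finite measure.

Given $t$, let $t_1$ be the last time in $[0,t]$ with $J_{t_1}\le(1+t_1)^2$. It exists because $J_0=1$. On the first interval,
$$2\log(1+t)\ge\log J_{t_1}\ge\kappa t_1-c-L\int_0^{t_1}\|e\|\,ds .$$
On $(t_1,t]$, the time spent in $\mathcal K$ is bounded independently of $t$. Itô's formula for $Y$ holds along the path at all times simultaneously, so (8) gives
$$L_H\int_{t_1}^t\|e\|\,ds\ge\tfrac12(t-t_1)-o(t).$$
Together these estimates prove (5) with $\delta_H=1/(2L_H)$. The same argument applies to any initial time.

*Step 4: every initial state.* Let $\Sigma$ be invertible and fix $\xi_0$. On $t>0$, the measure $P(\xi_t\in d\xi)\,dt$ is annihilated by $\frac12\sum_iX_i^2+X_0-\Delta$, where $X_i=\Sigma_{:,i}\cdot\partial_p$ and $X_0=-\partial_t-b\cdot\partial_\xi$.

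The fields $X_i$ span the momentum directions. The brackets $[X_0,X_i]$ have position components $H^{-1}\Sigma_{:,i}$, and $X_0$ supplies the time direction. By F3, $\xi_{t_0}$ has a density for almost every $t_0>0$. The Markov property and Step 3, started at such a $t_0$, give (5). ∎

**Remark 1.** Replacing $q_d(t)$ by $q_d(\sigma t)$, $\sigma\ne0$, changes the excess to $\frac1T\big(\sigma\Phi-\int_0^T\operatorname{Tr}(H^{-1}K_d)\,dt\big)$. A loop with $\Phi>0$ therefore has a speed limit beyond which (5) holds. In the reverse direction, the excess is negative at every speed.

### 3.3 Sharpness

For the exactly trained controller, the linearization of (3) is
$$H\ddot e+D\dot e+K_pe=0,\qquad D=2C-\hat C+K_d,\tag{9}$$
with coefficients evaluated along the reference. Denote its exponent by $\Lambda(K_p)$.

**Theorem 2.** *Under A1 and A2,*
$$\inf_{K_p}\Lambda(K_p)=\frac{\kappa}{2n}.$$
*There is a constant symmetric $Q\succ0$ for which the gains $K_p=\lambda^2H(q_d)^{1/2}QH(q_d)^{1/2}$ satisfy $\Lambda(K_p)=\kappa/(2n)+O(1/\lambda)$ as $\lambda\to\infty$.*

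*In particular, let $\kappa<0$ and fix $\lambda$ large. Then the exactly trained controller is locally exponentially stable. If instead $\|\mu(q_c)-\tilde\tau(q_c)\|\le\eta$ on $\|e\|\le1$, with $\eta$ sufficiently small, the mean controller achieves $\limsup_{t\to\infty}\|(e,\dot e)\|\le c\eta$ from a fixed neighborhood of zero error.*

The proof uses the classical adiabatic normal form. We derive the version needed here. Put $S=\frac12\frac{d}{dt}\hat H(q_d)-K_d$.

**Lemma 1.** *Let $P(t)$ be smooth, $T$-periodic, symmetric and positive definite. Suppose that $Pu_j=\nu_j^2Hu_j$ has simple eigenvalues for all $t$, and normalize $u_j^\top Hu_j=1$. Then*
$$\Lambda(\lambda^2P)=\max_j\gamma_j+O(1/\lambda),\qquad \gamma_j=\frac1{2T}\int_0^Tu_j^\top Su_j\,dt .$$

**Proof.** The matrix $U=[u_1,\dots,u_n]$ can be chosen smooth and $2T$-periodic. Let $\Omega=\operatorname{diag}(\nu_j)\succ0$ and $W=U^\top H\dot U$. The substitution $e=Ux$, $\dot e=\lambda U\Omega y$ turns (9) into
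$$\dot x=\lambda\Omega y-Wx,\qquad \dot y=-\lambda\Omega x-\Omega^{-1}\big(W\Omega+\dot\Omega+U^\top DU\Omega\big)y .$$
For $z=(x+iy,\,x-iy)$ this reads $\dot z=(i\lambda\Gamma+R)z$, where $\Gamma=\operatorname{diag}(-\Omega,\Omega)$ and $R$ does not depend on $\lambda$.

The normalization gives $2W_{jj}=-u_j^\top\dot Hu_j$, and (1) gives $u_j^\top Du_j=u_j^\top(\dot H-S)u_j$. Both diagonal entries of $R$ that belong to mode $j$ therefore equal
$$-\tfrac12\big(2W_{jj}+\dot\nu_j/\nu_j+u_j^\top Du_j\big)=\tfrac12u_j^\top Su_j-\tfrac12\dot\nu_j/\nu_j .$$
Their time average is $\gamma_j$.

Define the periodic matrix $X$ by $X_{aa}=0$ and $X_{ab}=iR_{ab}/(\Gamma_{aa}-\Gamma_{bb})$ for $a\ne b$. Substituting $z=(I+X/\lambda)\zeta$ gives
$$\dot\zeta=\big(i\lambda\Gamma+\operatorname{diag}R+O(1/\lambda)\big)\zeta .$$
The transition matrices of the diagonal part are bounded on $[0,2T]$, uniformly in $\lambda$. By Gronwall's inequality, the transition matrix over $2T$ is within $O(1/\lambda)$ of a diagonal matrix whose entries have moduli $e^{2T\gamma_j}$. All its eigenvalues lie in the Gershgorin discs, and each connected component of their union contains one. The claim follows. ∎

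**Proof of Theorem 2.** By Liouville's formula and (4), the monodromy matrix of (9) has determinant $e^{\kappa T}$. Its size is $2n$, so $\Lambda(K_p)\ge\kappa/(2n)$.

The symmetric matrix $\bar S=\frac1T\int_0^TH^{-1/2}SH^{-1/2}dt$ has trace $\kappa$. It admits an orthonormal basis with $o_j^\top\bar So_j=\kappa/n$ for all $j$. Indeed, the intermediate value theorem gives one such unit vector, and the argument repeats on its orthogonal complement.

Take $Q=\sum_jj^2o_jo_j^\top$ and $P=H^{1/2}QH^{1/2}$. Then $\nu_j=j$ and $u_j=H^{-1/2}o_j$, so every $\gamma_j$ equals $\kappa/(2n)$. Lemma 1 gives the exponent, and F4 applied to (3) gives the remaining statements. ∎

**Remark 2.** The scheduled gain uses $H$, which exact training provides as $H=\hat H+\partial\tilde\tau/\partial a$. Lemma 1 also covers large constant gains with simple frequencies. Each mode then has its own phase $\frac12\oint u_j^\top d\hat H\,u_j$, and these phases sum to $\Phi$.

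We can now give the sharp counterpart of the constant $\beta$. Let $h=\operatorname{Tr}H^{-1}$ and
$$\beta^*=\sup\frac{\oint\omega}{\oint h\,\|dq\|},$$
where the supremum runs over smooth nonconstant closed curves in $\mathbb R^n$.

**Corollary 1.** *Let $K_d=k_dI$ and $\bar v>0$. If $k_d>\bar v\beta^*$, every periodic reference with $\|\dot q_d\|\le\bar v$ has $\kappa<0$. If $k_d<\bar v\beta^*$, some such reference has $\kappa>0$. Moreover,*
$$\beta^*=\inf_{f\in C^\infty(\mathbb R^n)}\ \sup_q\frac{\|\omega-df\|}{h}.\tag{10}$$

Formula (10) is a form of the minimax formula for Mañé's critical value (Contreras et al., 1998).

**Proof.** Reversing curves shows $\beta^*\ge0$. Hence $T\kappa\le(\bar v\beta^*-k_d)\int_0^Th\,dt$, which is the first claim.

If $k_d<\bar v\beta^*$, then $n\ge2$ and some curve has ratio greater than $k_d/\bar v$. A $C^1$-small perturbation makes it regular. Traversing it at constant speed $\bar v$ gives $\kappa>0$.

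In (10), the inequality "$\le$" follows from $\oint df=0$. For the converse, let $f(q)$ be the supremum of $\int(\omega-\beta^*h\|dq\|)$ over piecewise smooth paths from $0$ to $q$. It is finite because closed paths give nonpositive values. Appending a line segment to a path shows that
$$\Big|f(q')-f(q)-\int_{[q,q']}\omega\Big|\le\beta^*\int_{[q,q']}h\,\|dq\| .$$
Thus $f$ is Lipschitz and $\|\omega-df\|\le\beta^*h$ almost everywhere. Since $\omega$ and $h$ are uniformly continuous and $\inf h>0$, mollifying $f$ proves "$\ge$". ∎

### 3.4 Models without a Phase

A model can be far from the truth and still have no phase.

**Proposition 1.** *Suppose that $\hat C=\rho C$ for a constant $\rho\in\mathbb R$. Then $\Phi=0$ on every loop. For every periodic reference and every symmetric $K_d\succ0$, some constant diagonal $K_p\succ0$ makes the exactly trained controller locally exponentially stable.*

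**Proof.** By (1), $d\hat H=\rho\,dH$, so $\omega=\frac\rho2\,d\log\det H$.

Let all eigenvalues of $H$ lie in $[h_1,h_2]$ with $h_1>0$, and take $P=\operatorname{diag}(1,b,\dots,b^{n-1})$ with $b>h_2/h_1$. By the Courant–Fischer theorem, the numbers $\nu_j^2$ lie in the disjoint intervals $[b^{j-1}/h_2,\,b^{j-1}/h_1]$. Differentiating $Pu_j=\nu_j^2Hu_j$ gives $u_j^\top\dot Hu_j=-2\dot\nu_j/\nu_j$, which has mean zero. Hence $\gamma_j=-\frac1{2T}\int_0^Tu_j^\top K_du_j\,dt<0$, and Lemma 1 and F4 apply. ∎

For planar arms there are no other such models. Consider a planar serial arm with link lengths $l_j>0$ and masses $m_j>0$. Let the mass centers lie on the links, at distances $r_j\in(0,l_j]$ from the joints. In the absolute angles $\theta_j=q_1+\dots+q_j$,
$$H_{ij}=a_{ij}\cos(\theta_i-\theta_j),\qquad a_{ij}=l_i\Big(m_jr_j+l_j\sum_{k>j}m_k\Big)>0\quad(i<j),\tag{11}$$
and $A=(a_{ij})$ is symmetric and positive definite. A *planar model* has the same form with any coefficients $\hat a_{ij}$. This allows wrong masses, lengths and moments of inertia. The linear change from $q$ to $\theta$ does not affect $\omega$.

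**Theorem 3.** *For a planar arm (11) and a planar model, exactly one of the following holds.*

*(a) $\hat C=\rho C$ for a constant $\rho\in\mathbb R$.*

*(b) Every nonempty open set of configurations contains a loop with $\Phi>0$.*

*For $n\le2$, case (a) always holds.*

We need an algebraic fact. It also follows from the classical irreducibility of $\Lambda^2S^2\mathbb R^n$ under the general linear group.

**Lemma 2.** *If the quadratic forms $Q_1,\dots,Q_r$ on $\mathbb R^n$ are linearly independent, then the 2-forms $dQ_a\wedge dQ_b$, $a<b$, are linearly independent over $\mathbb R$.*

**Proof.** It suffices to show that the linear map $Q\wedge Q'\mapsto dQ\wedge dQ'$ is injective, so we may use the basis of monomials. Work on the positive orthant and put $\ell_i=d\theta_i/\theta_i$. Then $d(\theta_i\theta_j)=\theta_i\theta_j(\ell_i+\ell_j)$, and any linear relation splits according to the product of the two monomials. Let $i,j,k,l$ be distinct.

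- The products $\theta_i^3\theta_j$ and $\theta_i^2\theta_j^2$ each come from one pair of distinct monomials. That pair gives a nonzero multiple of $\ell_i\wedge\ell_j$.
- The product $\theta_i^2\theta_j\theta_k$ gives $2\ell_i\wedge(\ell_j+\ell_k)$ and $(\ell_i+\ell_j)\wedge(\ell_i+\ell_k)$. These are independent because only the second contains $\ell_j\wedge\ell_k$.
- The product $\theta_i\theta_j\theta_k\theta_l$ gives the wedge products of $\ell_i+\ell_j$, $\ell_i+\ell_k$ and $\ell_i+\ell_l$ with $\ell_i+\ell_j+\ell_k+\ell_l$. These four 1-forms are independent, so the three products are too. ∎

**Proof of Theorem 3.** The cases exclude each other by Proposition 1. Put $\rho_{ij}=\hat a_{ij}/a_{ij}$ for $i\ne j$. Case (a) says that all these ratios agree, which is automatic for $n\le2$.

Let $n\ge3$ and suppose that (b) fails. By reversal, all loops in some open set have zero phase. Then $d\omega=0$ on that set, and by analyticity everywhere.

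For a pair $\alpha=\{i,j\}$, put $c_\alpha=\cos(\theta_i-\theta_j)$. Let $B_\alpha$ be the matrix with ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. For any fixed order of the pairs, $d(H^{-1})=-H^{-1}dH\,H^{-1}$ gives
$$d\omega=\tfrac12\sum_{\alpha<\alpha'}a_\alpha a_{\alpha'}(\rho_\alpha-\rho_{\alpha'})\operatorname{Tr}\big(H^{-1}B_\alpha H^{-1}B_{\alpha'}\big)\,dc_\alpha\wedge dc_{\alpha'} .$$
In the lowest-order Taylor term at $\theta=0$, the matrix $H^{-1}$ becomes $G=A^{-1}$, and $dc_\alpha$ becomes $-\frac12d\big((\theta_i-\theta_j)^2\big)$. The quadratic forms $(\theta_i-\theta_j)^2$ are linearly independent. By Lemma 2, every coefficient vanishes. For $\alpha=\{i,j\}$ and $\alpha'=\{i,k\}$, this means
$$(\rho_{ij}-\rho_{ik})(G_{ii}G_{jk}+G_{ij}G_{ik})=0.\tag{12}$$

We claim that, for distinct $i,j,k$,
$$G_{jk}\ne0\quad\Longrightarrow\quad\rho_{ij}=\rho_{ik}.\tag{13}$$
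Scale $G$ symmetrically to unit diagonal, and call the resulting entries $(j,k)$, $(i,k)$ and $(i,j)$ respectively $x$, $y$ and $z$. They lie in $(-1,1)$ because $G\succ0$. The three instances of (12) are
$$(\rho_{ij}-\rho_{ik})(x+yz)=(\rho_{ij}-\rho_{jk})(y+xz)=(\rho_{ik}-\rho_{jk})(z+xy)=0 .$$
If $x+yz\ne0$, then (13) follows at once. Otherwise $yz=-x\ne0$. In that case $y+xz=y(1-z^2)$ and $z+xy=z(1-y^2)$ are both nonzero, and $\rho_{ij}=\rho_{jk}=\rho_{ik}$. This proves (13).

Join $j$ and $k$ by an edge when $G_{jk}\ne0$. This graph is connected, since otherwise $A=G^{-1}$ would have a zero entry. Renumber the vertices so that each one after the first has an earlier neighbor, and put $\rho=\rho_{12}$.

Suppose that all ratios among the first $k-1\ge2$ vertices equal $\rho$, and let $j<k$ be a neighbor of $k$. By (13), $\rho_{ik}=\rho_{ij}=\rho$ for all $i<k$ with $i\ne j$. The vertex $j$ also has a neighbor $i<k$, so (13) gives $\rho_{kj}=\rho_{ki}=\rho$. By induction all ratios agree, which is (a). ∎

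**Corollary 2.** *Let $n\ge3$, and let the model differ from the arm only by an error $\delta\ne0$ in the mass of a point payload. Then (b) holds for every planar arm (11) with the payload at its tip. It also holds for almost every spatial serial revolute arm, with respect to Lebesgue measure on the Denavit–Hartenberg parameters, the inertial parameters and the payload position in the last link.*

*In these cases, for every $K_d$, there are periodic references of arbitrarily small amplitude and sufficiently high speed to which Theorem 1 applies.*

**Proof.** In the planar case, $\hat a_{ij}=a_{ij}+\delta l_il_j$. Thus $\rho_{1j}=1+\delta/M_j$, where $M_j=m_jr_j/l_j+\sum_{k>j}m_k$. Since $M_2>\sum_{k\ge3}m_k\ge M_3$, we have $\rho_{12}\ne\rho_{13}$, and Theorem 3 gives (b).

In the spatial case, $(\det H)^2d\omega/\delta$ does not depend on $\delta$. It is real analytic in $q$ and in all parameters, on their whole Euclidean space. It is nonzero at some configuration for the parameters of a planar arm, and hence at that configuration for almost all parameters. Analyticity in $q$ and Stokes' theorem give (b).

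The last statement follows from Remark 1. ∎

**Remark 3.** For a fixed planar arm, $\beta^*$ is a seminorm in the coefficients $(\hat a_{ij})_{i<j}$, and Theorem 3 identifies its kernel. Up to constants depending on the arm, $\beta^*$ is therefore the distance from $\hat C$ to the *line* $\mathbb RC$. The constant $\beta$ measures the distance to the *point* $C$. In particular, the uninformed model $\hat H=I$, $\hat C=0$ has threshold zero, whereas a nearly correct model can have a positive threshold.

### 3.5 Choice of the GP Input

The phase arises because the two parts of the controller receive different velocities. A natural repair is to replace $\mu(q_c)$ in (2) by
$$\mu(\ddot q_d,\ \dot q_d+s\dot e,\ q),\qquad s\in\mathbb R.\tag{14}$$
The measured velocity corresponds to $s=1$. This choice only reverses the sign of the phase.

**Theorem 4.** *Consider the exactly trained controller with the input (14).*

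*(i) For $s=\frac12$, tracking is locally exponentially stable for every periodic reference and all constant symmetric $K_p,K_d\succ0$.*

*(ii) Let $s\ne\frac12$, and suppose that some loop has $\Phi\ne0$. For every $K_d$, there is a periodic reference on which tracking is unstable for every $K_p$ allowed by A2.*

*(iii) In case (i), adding $\mu(0,0,q)-\mu(0,\dot e/2,q)$ to the torque makes tracking globally asymptotically stable.*

**Proof.** Expanding the quadratic map $v\mapsto\tilde C(q,v)v$ with (1) gives
$$H\ddot e+\big(C(q,\dot q)+K_d\big)\dot e+K_pe=(1-2s)\,\tilde C(q,\dot q_d)\dot e-s^2\,\tilde C(q,\dot e)\dot e.\tag{15}$$

For $s=\frac12$, the right-hand side has no linear part. Along the linearization, $V=\frac12\dot e^\top H(q_d)\dot e+\frac12e^\top K_pe$ satisfies $\dot V=-\dot e^\top K_d\dot e$. If $V$ is constant over a period, then $\dot e\equiv0$ and hence $e\equiv0$. The monodromy matrix is therefore a strict contraction in the norm defined by $V$, and F4 gives (i).

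For general $s$, (4) shows that the logarithm of the monodromy determinant is
$$(1-2s)\Phi-\int_0^T\operatorname{Tr}(H^{-1}K_d)\,dt .$$
Orient the loop so that the first term is positive, and traverse it fast enough. The determinant then exceeds one for every $K_p$, and F4 gives (ii).

The term added in (iii) equals $\frac14\tilde C(q,\dot e)\dot e$ and cancels the right-hand side of (15). What remains is the augmented PD loop with the true model. That loop is globally asymptotically stable for constant symmetric positive definite gains (Paden and Panja, 1988). ∎

**Remark 4.** Beckers et al. (2017, Remark 2) choose the desired velocity partly because the regression sees only the product $\tilde C(q,v)v$. Under (1), this product determines $\tilde C$ by the usual polarization identity. Theorem 4 uses that fact and needs no acceleration feedback.

## 4. Example

**Setup.** Take a planar arm with three links of unit length and a unit point mass at the end of each. The model overestimates the last mass by $\delta>0$, and $K_d=k_dI$. The reference holds $q_1$ fixed and runs counterclockwise around the square $[0,\pi/2]^2$ in the $(q_2,q_3)$ plane. It stops smoothly at the corners and has period $T$.

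**Results.** Here
$$A=\begin{bmatrix}3&2&1\\2&2&1\\1&1&1\end{bmatrix},\qquad \det H=1+2\sin^2q_2+\sin^2q_3 .$$
In absolute angles, $\hat H-(1+\delta)H$ equals $-\delta\cos q_2\,B_{\{1,2\}}$ plus a constant. Therefore
$$\omega=\frac{1+\delta}2\,d\log\det H-\delta\,\frac{\big(2\cos q_2-\cos q_3\cos(q_2+q_3)\big)\sin q_2}{\det H}\,dq_2 .$$
The second term contributes $-\frac\delta4\log3$ on the lower side of the square, $\frac\delta2\log2$ on the upper side and nothing on the other two. Hence
$$\Phi=\frac\delta4\log\frac43 .$$

The threshold is $k_d^*=\Phi/\int_0^Th\,dt$. In joint coordinates $H_{33}=1$, so $h\ge1$ and
$$0<k_d^*<0.072\,\delta/T .$$

For comparison, in joint coordinates $\tilde H_{11}=\delta\big(3+2\cos q_2+2\cos q_3+2\cos(q_2+q_3)\big)$. By (1), $\sup_q\|\tilde C(q,\dot q_d)\|\ge2\delta\|\dot q_d\|$ on each side of the square. The perimeter is $2\pi$, so $\beta\ge4\pi\delta/T$.

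**Discussion.** For $k_d<k_d^*$, no data set and no position gain removes the error floor. Reversing the motion restores local tracking under exact training with a suitable $K_p$. So does using the uninformed model, or the midpoint input.

The condition $k_d>\beta$ asks for more than 170 times the threshold. That condition is designed for a global statement with any positive definite $K_p$, while Theorem 2 is local and chooses $K_p$. The small threshold also shows that the error floor concerns weak damping or fast motion.

## 5. Conclusions

Training does not erase the nominal model from the control law (2). For periodic references and Lagrangian models, the phase $\frac12\oint\operatorname{Tr}(H^{-1}d\hat H)$ is the critical amount of damping per period. Less damping produces an error floor that is uniform over offline data sets and position gains. More damping permits local tracking with accurate training and a scheduled stiffness. For the planar arms (11), the phase vanishes on all loops only when the nominal Coriolis matrix is proportional to the true one. Under exact training, the midpoint velocity input removes the threshold. The results do not cover online learning, or global convergence of the unmodified law when $\kappa<0$.
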